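\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Rc}{\mathcal{R}}
\newcommand{\nq}{\nabla_{\dot q}}
\newcommand{\SO}{\mathrm{SO}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Derivation of the Sasaki Geodesic Equations on the Second-Order Tangent Bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the geodesic equations for the generalized Sasaki metric that Camarinha and Goodman defined on the second-order tangent bundle of a Riemannian manifold. All curvature terms are produced by two steps of one recursion, which starts from the symmetry of the Levi--Civita connection. The proof uses no brackets of lifted vector fields, no second Bianchi identity, and no integration by parts of curvature terms. It allows arbitrary positive weights and corrects two misprints in the original statement. The equation of Riemannian quintics in tension follows from the same first variation formula.
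\end{abstract}

\section{Introduction}

A mechanical system driven through first-order actuators has a state consisting of position, velocity, and acceleration. If the configurations form a Riemannian manifold $M$, these states form the second-order tangent bundle $T^{(2)}M$. With such systems in mind, Camarinha and Goodman \cite{CG} extended the metric of Sasaki \cite{Sasaki} and the connection map of Dombrowski \cite{Dombrowski} from $TM$ to $T^{(2)}M$. Their central result \cite[Theorem 2.2]{CG} describes the geodesics of the new metric by three covariant equations on $M$.

Two routes to the geodesic equations are available. In \cite{CG}, the energy is written in terms of a curve and two vector fields along it, and these three objects are varied. The Lagrangian then contains the curvature tensor. When the calculation is carried out in full, one has to integrate a curvature term by parts, merge two derivatives of the curvature by the second Bianchi identity, and substitute one Euler--Lagrange equation into another. In the sequel \cite{Towers}, the same authors define the metric at all orders, compute Lie brackets of lifted vector fields and the Levi--Civita connection, and derive geodesic equations at orders two and three. That route yields much more than the geodesics, but needs a good deal of preparation.

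In this work, we represent a variation of $2$-jets by a three-parameter map into $M$, and we measure the variation with the same connection maps that measure the velocity. The energy is then a sum of three squares, and its first variation needs only the commutation rule for covariant derivatives, applied in two identical steps. Each curvature term of the geodesic equations arises exactly once, and nothing has to be cancelled. Both ingredients have precedents. Expressing velocities and variations in one moving frame goes back to Poincar\'e \cite{Poincare}, and commuting derivatives along three-parameter maps is standard for Sobolev-type metrics on spaces of curves \cite{LeBrigant, BMM}. The contribution here is their use on jets to shorten the proof.

The statement printed in \cite{CG} has $v$ in place of $\dot q$ in two terms, and read literally it holds only for flat $M$ (Remark~\ref{rem: misprint}). We prove the corrected statement for every Riemannian manifold and all positive weights. We then specialize it to $\SO(3)$, and recover the results of \cite{CG} on jet lifts and on quintics in tension.

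\section{Connection Maps and Geodesics}

\subsection{The Geometry of the Second-Order Tangent Bundle}

Let $(M,\langle\cdot,\cdot\rangle)$ be a finite-dimensional Riemannian manifold with Levi--Civita connection $\nabla$ and curvature $\Rc(A,B)=[\nabla_A,\nabla_B]-\nabla_{[A,B]}$. Maps are smooth unless stated otherwise. We use only the following textbook facts \cite{Lee}. If $\gamma$ is a map into $M$ and $s,t$ are any two of its parameters, the covariant derivatives along $\gamma$ satisfy
\begin{equation}\label{eq: commute}
D_s\partial_t\gamma=D_t\partial_s\gamma,\qquad
[D_s,D_t]=\Rc(\partial_s\gamma,\partial_t\gamma).
\end{equation}
The operator $\Rc(A,B)=-\Rc(B,A)$ is skew-adjoint, the first Bianchi identity holds, and
\begin{equation}\label{eq: pair}
-\langle \Rc(\xi,A)B,Z\rangle=\langle \Rc(B,Z)A,\xi\rangle .
\end{equation}
Differentiating along parallel fields shows that \eqref{eq: pair} also holds with $\nabla_v\Rc$ in place of $\Rc$. Finally, on any Riemannian manifold, geodesics are the critical points of the energy with fixed endpoints, and every field along a curve that vanishes at the endpoints comes from a variation with fixed endpoints.

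We recall the construction of \cite{CG}. A point $u\in T^{(2)}M$ is the $2$-jet at $r=0$ of a curve $c(r)$ on $M$. It is identified with the triple
\[
(q,v,y)=\big(c,\ \partial_rc,\ \tfrac12D_r\partial_rc\big)\big|_{r=0}.
\]
Normal coordinates at $q$ show that this jet is represented by
\begin{equation}\label{eq: rep}
r\mapsto\exp_q(rv+r^2y).
\end{equation}
If $X\in T_uT^{(2)}M$ is the velocity at $s=0$ of the $2$-jets of a family of curves $r\mapsto\gamma(r,s)$, set
\begin{equation}\label{eq: K}
K_m(X)=\frac1{m!}D_r^m\partial_s\gamma\big|_{r=s=0},\qquad m=0,1,2.
\end{equation}
In a chart, $X$ has components $X_m^i=\frac1{m!}\partial_r^m\partial_s\gamma^i(0,0)$. Writing $D_r$ with Christoffel symbols shows that $K_m(X)^i$ is $X_m^i$ plus a linear combination of the $X_l^j$ with $l<m$, whose coefficients are smooth functions of $u$. Hence the $K_m$ are well defined, and
\[
\Phi=(K_0,K_1,K_2):T_uT^{(2)}M\to(T_qM)^3
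\]
is a linear isomorphism. The pair $(K_1,K_2)$ is the connection map of \cite{CG}. For weights $a,b>0$, the \emph{generalized Sasaki metric} is given by
\begin{equation}\label{eq: metric}
\|X\|^2=\|K_0(X)\|^2+a\|K_1(X)\|^2+b\|K_2(X)\|^2 .
\end{equation}
The geodesic equations in \cite{CG} are stated for $a=b=1$.

\subsection{Prolongation of the Symmetry Identity}

Consider a map $\gamma(r,t,s)$ into $M$, where $r$ is the jet parameter, $t$ is time, and $s$ is the variation parameter. Write
\[
C=\partial_r\gamma,\qquad T=\partial_t\gamma,\qquad S=\partial_s\gamma,
\]
and denote $D_r$ by a prime. The $2$-jets of $r\mapsto\gamma(r,t,0)$ form a curve $\Gamma=(q,v,y)$ on $T^{(2)}M$. By \eqref{eq: commute}, $T'=D_tC$ and $T''=D_tC'+\Rc(C,T)C$. Thus $\Phi(\dot\Gamma)=(\dot q,V,Y)$, where
\begin{equation}\label{eq: VY}
V=\nq v,\qquad Y=\nq y+\tfrac12\Rc(v,\dot q)v .
\end{equation}

The first variation formula on $M$ rests on the identity $D_sT=D_tS$. On $T^{(2)}M$ we need to know by how much this identity fails for the $r$-derivatives of $T$ and $S$.

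\begin{lemma}\label{lem: B}
The fields $B_m:=D_sD_r^mT-D_tD_r^mS$ satisfy $B_0=0$, $B_1=\Rc(S,T)C$, and
\[
B_2=\big(\Rc(S,T)C\big)'+\Rc(S,C)T'+\Rc(C,T)S'.
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq: commute}, $B_0=0$, and moving one $D_r$ to the left of $D_s$ and $D_t$ gives
\[
B_{m+1}=B_m'+\Rc(S,C)D_r^mT+\Rc(C,T)D_r^mS .
\]
For $m=0$ the right-hand side is $\Rc(S,T)C$, by the first Bianchi identity. Now take $m=1$.
\end{IEEEproof}

\begin{theorem}\label{thm: main}
A curve $\Gamma=(q,v,y)$ on $T^{(2)}M$ is a geodesic of the metric \eqref{eq: metric} if and only if $G_0=G_1=G_2=0$, where $V,Y$ are given by \eqref{eq: VY} and
\begin{align*}
G_0&=2\nq\dot q+2a\,\Rc(v,V)\dot q\\
&\quad+b\big[(\nabla_v\Rc)(v,Y)\dot q+2\Rc(y,Y)\dot q\\
&\qquad\quad+\Rc(v,Y)V+\Rc(V,Y)v\big],\\
G_1&=2a\,\nq V+b\big[\Rc(v,Y)\dot q+\Rc(v,\dot q)Y\big],\\
G_2&=2b\,\nq Y .
\end{align*}
\end{theorem}

\begin{IEEEproof}
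Take a variation of $\Gamma$ with fixed endpoints on a compact interval $I$, and represent it by a map $\gamma(r,t,s)$ using \eqref{eq: rep}. Let $(\xi_0,\xi_1,\xi_2)$ be the image of its variation field under $\Phi$. Since $\Phi$ is an isomorphism, the $\xi_m$ can be any three fields along $q$ that vanish at the endpoints. At $r=s=0$,
\begin{gather*}
(C,C')=(v,2y),\qquad (T,T',\tfrac12T'')=(\dot q,V,Y),\\
(S,S',\tfrac12S'')=(\xi_0,\xi_1,\xi_2).
\end{gather*}
The energy of the varied curve is
\[
E=\frac12\int_I\big(\|T\|^2+a\|T'\|^2+b\|\tfrac12T''\|^2\big)\big|_{r=0}\,dt .
\]
Differentiating at $s=0$ and using the definition of $B_m$,
\begin{equation}\label{eq: dE}
\begin{split}
\delta E=\int_I\Big(&\langle\nq\xi_0,\dot q\rangle+a\langle\nq\xi_1+B_1,V\rangle\\
&+b\langle\nq\xi_2+\tfrac12B_2,Y\rangle\Big)dt .
\end{split}
\end{equation}
By Lemma~\ref{lem: B} and the product rule, $B_1=\Rc(\xi_0,\dot q)v$ and
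\begin{align*}
B_2&=(\nabla_v\Rc)(\xi_0,\dot q)v+2\Rc(\xi_0,\dot q)y\\
&\quad+\Rc(\xi_0,V)v+\Rc(\xi_0,v)V\\
&\quad+\Rc(\xi_1,\dot q)v+\Rc(v,\dot q)\xi_1 .
\end{align*}
Apply \eqref{eq: pair} to every term but the last, and skew-adjointness to the last. This gives $-\langle B_1,V\rangle=\langle\Rc(v,V)\dot q,\xi_0\rangle$ and, term by term,
\begin{align*}
-\langle B_2,Y\rangle&=\langle(\nabla_v\Rc)(v,Y)\dot q+2\Rc(y,Y)\dot q,\ \xi_0\rangle\\
&\quad+\langle\Rc(v,Y)V+\Rc(V,Y)v,\ \xi_0\rangle\\
&\quad+\langle\Rc(v,Y)\dot q+\Rc(v,\dot q)Y,\ \xi_1\rangle .
\end{align*}
Integrating the three terms $\nq\xi_m$ in \eqref{eq: dE} by parts, we obtain
\begin{equation}\label{eq: first_variation}
-2\,\delta E=\int_I\sum_{m=0}^2\langle G_m,\xi_m\rangle\,dt .
\end{equation}
This vanishes for all $\xi_0,\xi_1,\xi_2$ if and only if every $G_m$ vanishes.
\end{IEEEproof}

\begin{remark}\label{rem: misprint}
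For $a=b=1$, Theorem~\ref{thm: main} is \cite[Theorem 2.2]{CG}, except that the terms $(\nabla_v\Rc)(v,Y)\dot q$ and $\Rc(v,Y)\dot q$ are printed there as $(\nabla_v\Rc)(v,Y)v$ and $\Rc(v,Y)v$. The need for a correction can be seen without our proof. Time reversal preserves geodesics. It changes the sign of these two printed terms, and of no other term in the equations. If the printed system held along all geodesics, both terms would therefore vanish for all initial values of $v$ and $Y$. In particular $\Rc(v,Y)v\equiv0$, so $M$ would be flat. The two versions agree when $M$ is flat, and also when $v=\dot q$. This remark concerns only the statement in \cite{CG}, and we claim no priority over \cite{Towers} for the corrected equations.
\end{remark}

\begin{remark}
The saving over the direct calculation comes from using
\[
\xi_2=D_sy+\tfrac12\Rc(v,\xi_0)v,
\]
rather than $D_sy$, as the third free variation. With $D_sy$, the variation of $Y$ contains $(\nabla_{\xi_0}\Rc)(v,\dot q)v$ and $\Rc(v,\nq\xi_0)v$. These are the terms that call for the second Bianchi identity and for a further integration by parts. Neither occurs in $B_2$.
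\end{remark}

As an example, let $M=\SO(3)$ with its standard bi-invariant metric and $a=b=1$. Let $\eta,\zeta,\Omega,\Lambda,\Upsilon\in\mathbb R^3\cong\mathfrak{so}(3)$ be the left trivializations of $v,y,\dot q,V,Y$, respectively. Then $\nq$ becomes $\frac{d}{dt}+\frac12\Omega\times$, while $\Rc(A,B)Z=-\frac14(A\times B)\times Z$ and $\nabla\Rc=0$. Equation \eqref{eq: VY} and Theorem~\ref{thm: main} read
\begin{align*}
\dot\eta&=\Lambda+\tfrac12\eta\times\Omega,\\
\dot\zeta&=\Upsilon+\tfrac12\zeta\times\Omega+\tfrac18(\eta\times\Omega)\times\eta,\\
\dot\Omega&=\tfrac14(\eta\times\Lambda+\zeta\times\Upsilon)\times\Omega\\
&\quad+\tfrac18(\eta\times\Upsilon)\times\Lambda+\tfrac18(\Lambda\times\Upsilon)\times\eta,\\
\dot\Lambda&=\tfrac12\Lambda\times\Omega+\tfrac18(\eta\times\Upsilon)\times\Omega+\tfrac18(\eta\times\Omega)\times\Upsilon,\\
\dot\Upsilon&=\tfrac12\Upsilon\times\Omega .
\end{align*}

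\section{Jet Lifts and Quintics in Tension}

Formula \eqref{eq: first_variation} also yields Corollary 2.4 and Theorem 2.5 of \cite{CG}. For a curve $q$ on $M$, write $A_j=\nq^j\dot q$. The jet lift $j^2q$ is represented by $\gamma(r,t)=q(t+r)$, so that $v=A_0$, $V=2y=A_1$, and $Y=\frac12A_2$. Along $j^2q$ we therefore have
\begin{equation}\label{eq: G_jet}
\begin{split}
G_0&=2A_1+2a\,\Rc(A_0,A_1)A_0+b\,\Rc(A_1,A_2)A_0\\
&\quad+\tfrac b2\big[(\nq\Rc)(A_0,A_2)A_0+\Rc(A_0,A_2)A_1\big],\\
G_1&=2aA_2+\tfrac b2\Rc(A_0,A_2)A_0,\qquad G_2=bA_3 .
\end{split}
\end{equation}

\begin{corollary}
The lift $j^2q$ is a geodesic of \eqref{eq: metric} if and only if $q$ is a geodesic of $M$.
\end{corollary}

\begin{IEEEproof}
If $A_1=0$, every $G_m$ vanishes. For the converse we pair the equations with $A_0$, as in \cite{CG}. From $G_2=0$ and $\langle G_1,A_0\rangle=0$ we get $A_3=0$ and $\langle A_2,A_0\rangle=0$. Differentiating the latter twice gives $\|A_2\|^2=0$. Then $\langle G_0,A_0\rangle=0$ reads $\langle A_1,A_0\rangle=0$, whose derivative is $\|A_1\|^2=0$.
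\end{IEEEproof}

In \cite{CG}, the next result is deduced from the known first variation formulas for cubics in tension and for Riemannian quintics, the latter taken from \cite{Splines}. Here it follows by restricting \eqref{eq: first_variation} to jet lifts.

\begin{corollary}
Let $\varepsilon_1,\varepsilon_2>0$, and let $q$ minimize
\[
\int_I\big(\varepsilon_1^2\|A_0\|^2+\varepsilon_2^2\|A_1\|^2+\|A_2\|^2\big)dt
\]
among $C^3$, piecewise smooth curves with prescribed position, velocity, and covariant acceleration at both ends of $I$. Then, on each interval where $q$ is smooth,
\begin{equation}\label{eq: quintic}
\begin{split}
A_5&+\Rc(A_1,A_2)A_0+\Rc(A_3,A_0)A_0\\
&=\varepsilon_2^2\big(A_3+\Rc(A_1,A_0)A_0\big)-\varepsilon_1^2A_1 .
\end{split}
\end{equation}
\end{corollary}

\begin{IEEEproof}
With $a=\varepsilon_2^2/\varepsilon_1^2$ and $b=4/\varepsilon_1^2$, the functional is $2\varepsilon_1^2E[j^2q]$. Let $q(t,s)$ be a variation supported inside an interval of smoothness, with variation field $\xi$. Its jet lift is represented by $q(t+r,s)$, so $\xi_m=\nq^m\xi/m!$. Integrating \eqref{eq: first_variation} by parts gives
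\[
G_0-\nq G_1+\tfrac12\nq^2G_2=0 .
\]
By \eqref{eq: G_jet} and the product rule, the left-hand side equals
\begin{align*}
&2A_1-2a\big(A_3+\Rc(A_1,A_0)A_0\big)\\
&\quad+\tfrac b2\big(A_5+\Rc(A_1,A_2)A_0+\Rc(A_3,A_0)A_0\big).
\end{align*}
Multiplying by $2/b$ yields \eqref{eq: quintic}.
\end{IEEEproof}

\end{document}
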